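# A sharp continued fraction criterion for W-mappings of demimetric operators and for generalized split common null point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The W-mapping of a countable family of operators and the CQ operator of a split problem are instances of one nested construction on a rooted tree. For demimetric operators that have nonzero constants and are closed at zero, we determine exactly which step size bounds make the resulting inertial shrinking approximants converge strongly for every consistent problem in Hilbert spaces. The criterion is a branched continued fraction. When it is violated, the approximants already fail for linear operators of the plane. For W-mappings with a constant weight $\lambda$ and a common constant $\eta\in(0,1)$, it reads $\lambda\le((1-\eta)/(1+\eta))^2$. For a chain of $N$ resolvents without relaxation, it replaces the constant $2$ in Byrne's step size bound by $\sec^2(\pi/(2N))$. For prescribed linear operators of sufficiently large rank that form a bounded block shift, and a common constant $\eta$, the critical step size is given by an operator radius of that shift. These results do not use the limit that defines the W-mapping. We show that this limit need not exist, and we find the exact condition for its existence for Lipschitz demimetric operators with $\eta\le0$.

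**MSC:** 47H05; 47H10; 47J25; 47A20

**Keywords:** Shrinking approximants; W-mapping; Demimetric operator; Generalized split common null point problem; Continued fraction; Operator radius

## 1 Introduction

Throughout, $\Xi$, with or without a subscript, is a real Hilbert space, $Id$ is the identity, and $\operatorname{Fix}(U)$ is the fixed point set of $U$. Given $\eta<1$, an operator $U:\Xi\to\Xi$ that has a fixed point is *$\eta$-demimetric* [23] if

$$2\langle p-q,\,p-Up\rangle\ge(1-\eta)\|p-Up\|^2\qquad(p\in\Xi,\ q\in\operatorname{Fix}(U)).\tag{1.1}$$

We call $U$ *closed at zero* if $p_k\to p$ and $p_k-Up_k\to0$ imply $Up=p$. We call it *demiclosed at zero* if this remains true when $p_k\rightharpoonup p$. Every continuous operator is closed at zero.

For operators $U_1,U_2,\dots$ and weights $\lambda_m\in(0,1]$, put

$$Q_{k,k+1}=Id,\qquad Q_{k,m}=\lambda_mU_mQ_{k,m+1}+(1-\lambda_m)Id,\qquad S_k=Q_{k,1}.\tag{1.2}$$

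Shimoji and Takahashi [21] treated nonexpansive operators with a common fixed point and $\sup_m\lambda_m<1$. They proved that the *W-mapping* $S=\lim_kS_k$ exists and that $\operatorname{Fix}(S)=\bigcap_m\operatorname{Fix}(U_m)$. Arfat et al. [1] apply (1.2) to relaxed demimetric operators in order to avoid the AKTT summability condition on the family. Their analysis rests on the assertions that the relaxed operators are nonexpansive and that $S$ exists. Both assertions are false in general, as Theorem 4.1 will show.

The second ingredient of [1] descends from the split feasibility problem [10] and the split common null point problem [7]. Let $A_j$ be maximal monotone on $\Xi_j$, and let $V_j:\Xi_{j-1}\to\Xi_j$ be bounded and linear. The generalized split common null point problem (GSCNPP) of Reich and Tuyen [20] asks for $p\in\Xi_1$ with

$$0\in A_1p,\qquad 0\in A_j(V_j\cdots V_2p)\quad(2\le j\le N).\tag{1.3}$$

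For $N=2$, it is solved by the CQ iteration with a step size $\gamma<2/\|V_2\|^2$ [6, 7].

These two ingredients have a common form. Let $\mathcal T$ be $\{1,\dots,N\}$ or $\{1,2,\dots\}$. Make it a tree with root $1$ by giving each $v\ge2$ a parent $v^-<v$. A vertex may have infinitely many children. Attach to each vertex a space $\Xi_v$ and an $\eta_v$-demimetric operator $U_v$ on it. Attach to each $v\ge2$ a bounded linear *link* $V_v:\Xi_{v^-}\to\Xi_v$. With $\bar V_1=Id$ and $\bar V_v=V_v\bar V_{v^-}$, we seek a point of

$$\Omega=\{p\in\Xi_1:\ \bar V_vp\in\operatorname{Fix}(U_v)\text{ for all }v\in\mathcal T\}.\tag{1.4}$$

Given step sizes $\gamma_v>0$ and $n\in\mathcal T$, define for $v=n,n-1,\dots,1$

$$T_{n,v}=U_v\Big(Id-\sum_{c\le n,\ c^-=v}\gamma_cV_c^*(Id-T_{n,c})V_c\Big),\qquad T_n=T_{n,1}.\tag{1.5}$$

One evaluation of $T_n$ uses each $U_v$, $V_v$ and $V_v^*$ with $v\le n$ once. On two vertices, $T_2$ is the CQ operator. On an infinite path with identity links and $\gamma_v=\lambda_v$, we have $S_n=(1-\lambda_1)Id+\lambda_1T_n$. Thus the W-mapping is the nested CQ operator of an infinite chain.

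This leads to our question: *exactly which weights and step sizes make the nested construction solve (1.4)?* We obtain the following answers.

1. For operators closed at zero with all $\eta_v\ne0$, a continued fraction condition is necessary and sufficient for strong convergence on all consistent problems with given bounds on $\gamma_v\|V_v\|^2$ (Theorem 3.1). Sufficiency also allows $\eta_v=0$.
2. For prescribed links of sufficiently large rank that form a bounded block shift, and a common constant $\eta$, the critical step size is determined by the operator radius $w_{1-\eta}$ of that shift (Theorem 3.4).
3. For $\eta\le0$ and $L_m\ge1$, the W-mapping exists for all $L_m$-Lipschitz $\eta$-demimetric families with a common fixed point if and only if $\liminf_k\lambda_{k+1}\prod_{m\le k}\lambda_mL_m=0$ (Theorem 4.1).

The closest earlier results are the rules for compositions and convex combinations of averaged, conically averaged and demicontractive operators [2, 8, 11], and for Landweber transforms [9]. At a fixed finite depth, our upper estimate for the constant of $T_n$ amounts to iterating such rules. Infinite convex combinations of demimetric operators are treated in [17]. What we add is necessity on every tree, control of each constraint uniformly in the depth, the criterion for prescribed links, and the existence criterion.

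Several techniques are borrowed. The shrinking argument is due to Takahashi, Takeuchi and Kubota [24], its use without demiclosedness appears in [3], and inertia goes back to Polyak [19]. Huang, Ryu and Yin [15] proved the tightness of averagedness constants through the geometry of complex multipliers. Our quadratic form is an analogue of the stability matrix of a Runge–Kutta method [5, 12]. On a path, positivity of the continued fraction belongs to Wall's theory of chain sequences [25].

Section 2 collects the preliminaries, and Sect. 3 proves the convergence criteria. Section 4 applies them to W-mappings and the GSCNPP. Section 5 gives an exactly computable example.

## 2 Preliminaries

We write $\Pi_K$ for the nearest point projector onto a nonempty closed convex set $K$. The fixed point set of a demimetric operator is closed and convex [23], and hence so is $\Omega$.

The resolvent $(Id+A)^{-1}$ of a maximal monotone operator with a zero is $(-1)$-demimetric and demiclosed at zero. Its fixed points are the zeros of $A$ [4].

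For $\omega>0$, the operator $U$ is $\eta$-demimetric if and only if $Id+\omega(U-Id)$ is $\eta'$-demimetric, where $1-\eta'=(1-\eta)/\omega$. The relaxation in [1] has $\omega<1-\eta$, so it produces precisely the $\eta'$-demimetric operators for some $\eta'<0$.

We regard $\mathbb C$ as the real plane. Multiplication by $\zeta\in\mathbb C$ is $\eta$-demimetric if and only if

$$2\operatorname{Re}(1-\zeta)\ge(1-\eta)|1-\zeta|^2.\tag{2.1}$$

For $\eta=-1$ and $\zeta\ne0$, it is then the resolvent of the linear monotone operator $1/\zeta-1$.

Let $\rho>0$. An operator $R$ on a complex Hilbert space belongs to the class $C_\rho$ if there is a unitary $W$ on a larger space such that $R^j$ is $\rho$ times the compression of $W^j$ for every $j\ge1$. In that case $\|R^j\|\le\rho$ and $R^*\in C_\rho$. The *operator radius* [14] is
$$w_\rho(R)=\inf\{r>0:R/r\in C_\rho\}.$$
In particular, $w_1$ is the norm and $w_2$ is the numerical radius. On real spaces these notions refer to the complexification.

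**Lemma 2.1** ([22, Sect. I.11]) *An operator $R$ belongs to $C_\rho$ if and only if its spectrum lies in the closed unit disc and*
$$K_R(z):=(\rho-2)Id+2\operatorname{Re}(Id-zR)^{-1}\ge0\qquad(|z|<1).$$

We now define the continued fraction. Let $\eta_v<1$ for $v\in\mathcal T$, and let $\lambda_v>0$ for $v\ge2$. For $n\in\mathcal T$ and $v=n,\dots,1$, put

$$s_{n,v}=\sum_{c\le n,\ c^-=v}\lambda_c\beta_{n,c},\qquad\delta_{n,v}=1-\eta_v-s_{n,v},\qquad\beta_{n,v}=1+\eta_v+\frac{\eta_v^2}{\delta_{n,v}}.\tag{2.2}$$

The recursion continues as long as the denominators are positive. Up to that point, induction gives $s_{n,v}\ge0$ and

$$\beta_{n,v}=\frac{1-(1+\eta_v)s_{n,v}}{\delta_{n,v}}\ge\frac1{1-\eta_v}>0.\tag{2.3}$$

We call $(\eta_v,\lambda_v)$ *admissible* if all denominators are positive and $\delta_v:=\inf_n\delta_{n,v}>0$ for each $v$. No uniformity in $v$ is required. In this case $\beta_v:=\sup_n\beta_{n,v}$ is finite. Since $\beta_{n,v}$ is nondecreasing in $n$, the number $\beta_1$ is the value of the continued fraction.

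**Lemma 2.2** *Suppose that positive numbers $\hat\beta_v$ satisfy*
$$\hat\delta_v:=1-\eta_v-\sum_{c^-=v}\lambda_c\hat\beta_c>0,\qquad1+\eta_v+\eta_v^2/\hat\delta_v\le\hat\beta_v.$$
*Then $(\eta_v,\lambda_v)$ is admissible and $\beta_v\le\hat\beta_v$. One may take $\hat\beta_v=1$ if $\eta_v<0$ and $\sum_{c^-=v}\lambda_c\le1$ for all $v$.*

*Proof* Downward induction gives $\delta_{n,v}\ge\hat\delta_v$ and $\beta_{n,v}\le\hat\beta_v$. In the last case $\hat\delta_v\ge-\eta_v>0$, so $\eta_v^2/\hat\delta_v\le-\eta_v$. ∎

## 3 Convergence analysis of the approximants

We study the following approximants for problem (1.4).

---

**Algorithm 1** Nested shrinking approximants

**Initialization:** Choose $\theta>0$, inertial parameters $\mu_k\in\mathbb R$, truncation indices $n_k\in\mathcal T$, and $d_0,d_1\in\Xi_1$. Put $H_1=\Xi_1$.

**Iterative steps:** For $k=1,2,\dots$:

**Step 1.** Compute
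$$a_k=d_k+\mu_k(d_k-d_{k-1}),\qquad b_k=(1-\theta)a_k+\theta T_{n_k}a_k.$$

**Step 2.** Compute
$$H_{k+1}=\{p\in H_k:\|b_k-p\|\le\|a_k-p\|\},\qquad d_{k+1}=\Pi_{H_{k+1}}d_1.$$

---

The control conditions are:

- (C1) $\sup_k|\mu_k|<\infty$;
- (C2) each $v\in\mathcal T$ satisfies $v\le n_k$ for all large $k$;
- (C3) $(\eta_v,\lambda_v)$ is admissible and $\theta\beta_1\le1$.

A problem has *type* $(\eta_v,\lambda_v)$ if each $U_v$ is $\eta_v$-demimetric and closed at zero, $\gamma_v\|V_v\|^2\le\lambda_v$ for $v\ge2$, and $\Omega\ne\emptyset$. It is *planar* if, in addition, $\Xi_v=\mathbb C$, $V_v=Id$, $\gamma_v=\lambda_v$, each $U_v$ is multiplication by a complex number, and $\Omega=\{0\}$.

**Theorem 3.1** *Fix the tree, the type $(\eta_v,\lambda_v)$, the number $\theta>0$, and sequences satisfying (C1) and (C2). Consider the following statements.*

(i) *Condition (C3) holds.*

(ii) *For every problem of this type and all $d_0,d_1$, Algorithm 1 is well defined and $d_k\to\Pi_\Omega d_1$ strongly.*

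(iii) *For every planar problem of this type, there are $d_0$ and $d_1\ne0$ for which Algorithm 1 is well defined and $d_k\to0$.*

*Then (i) implies (ii), and (ii) implies (iii). If $\eta_v\ne0$ for all $v$, the three statements are equivalent.*

*Proof* Clearly (ii) implies (iii). Steps 1–3 show that (i) implies (ii), and Steps 4–6 prove the converse. Once $n$ is fixed, $\sum_c$ runs over the children $c\le n$ of $v$.

*Step 1. The basic inequality.*

Fix $n$, $x\in\Xi_1$ and $q\in\Omega$. For $v\le n$, put $x_v=\bar V_vx$, $q_v=\bar V_vq$, and

$$f_v=x_v-T_{n,v}x_v,\qquad h_v=\sum_c\gamma_cV_c^*f_c,\qquad g_v=f_v-h_v.\tag{3.1}$$

By (1.5), $g_v=(Id-U_v)(x_v-h_v)$. Define
$$e_v=2\langle x_v-q_v,f_v\rangle,\qquad\sigma_v=\sum_c\gamma_ce_c=2\langle x_v-q_v,h_v\rangle.$$
Applying (1.1) at $x_v-h_v$ gives

$$e_v\ge(1-\eta_v)\|g_v\|^2+2\langle g_v,h_v\rangle+\sigma_v.\tag{3.2}$$

We also record the identity

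$$\|(1-\theta)x+\theta T_nx-q\|^2=\|x-q\|^2-\theta\big(e_1-\theta\|f_1\|^2\big).\tag{3.3}$$

*Step 2. For an admissible type, there are constants $K_v$, independent of $n\ge v$, $x$ and $q$, such that*

$$\|f_1\|^2\le\beta_1e_1,\qquad\|g_v\|^2+\|h_v\|^2\le K_ve_1.\tag{3.4}$$

We prove $\|f_v\|^2\le\beta_{n,v}e_v$ by downward induction. Write $s=s_{n,v}$. If $s=0$, then $h_v=0$, $\sigma_v=0$ and $\beta_{n,v}=1/(1-\eta_v)$, so (3.2) suffices.

Let $s>0$. The induction hypothesis and the Cauchy–Schwarz inequality give

$$\|h_v\|\le\sum_c\sqrt{\gamma_c\lambda_c}\,\|f_c\|\le\sum_c\sqrt{\lambda_c\beta_{n,c}}\sqrt{\gamma_ce_c}\le\sqrt{s\sigma_v}.\tag{3.5}$$

Hence $e_v$ dominates the quadratic form in $(g_v,h_v)$ with matrix
$$M=\begin{pmatrix}1-\eta_v&1\\1&1/s\end{pmatrix}.$$
Since $\det M=\delta_{n,v}/s>0$, this matrix is positive definite. By (2.3), the entries of $M^{-1}$ sum to $\beta_{n,v}$. Consequently $\beta_{n,v}M$ dominates the matrix with all entries equal to $1$, and $\|g_v+h_v\|^2\le\beta_{n,v}e_v$. This completes the induction. In particular, all $e_v$ are nonnegative.

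Minimizing the right side of (3.2) over $g_v$ and using (3.5), we get
$$e_v\ge\sigma_v-\frac{\|h_v\|^2}{1-\eta_v}\ge\frac{\delta_v}{1-\eta_v}\,\sigma_v.$$
Therefore
$$\|f_v\|^2\le\beta_ve_v,\qquad\|h_v\|^2\le\frac{(1-\eta_v)^2}{\delta_v}e_v,\qquad e_c\le\frac{1-\eta_v}{\gamma_c\delta_v}e_v$$
for each child $c\le n$. Applying the last estimate along the path from the root to $v$ proves (3.4).

*Step 3. Strong convergence.*

Assume (C3). The sets $H_k$ are closed and convex. By (3.3) and (3.4), they contain $\Omega$. Thus the approximants are well defined, and
$$\|d_k-d_1\|\le\|\Pi_\Omega d_1-d_1\|.$$
For $m\ge k$ we have $d_m\in H_k$, so
$$\|d_m-d_k\|^2\le\|d_m-d_1\|^2-\|d_k-d_1\|^2.$$
It follows that $(d_k)$ is a Cauchy sequence. Its limit $d$ belongs to every $H_k$.

By (C1), $a_k\to d$. Since $\|b_k-d\|\le\|a_k-d\|$, we also have $a_k-T_{n_k}a_k\to0$. Apply Step 2 with $x=a_k$, $n=n_k$ and a fixed $q\in\Omega$. Then $e_1\to0$. By (C2) and (3.4), $g_v\to0$ and $h_v\to0$ for each fixed $v$. Hence
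$$\bar V_va_k-h_v\to\bar V_vd,\qquad(Id-U_v)(\bar V_va_k-h_v)\to0.$$
Closedness at zero gives $d\in\Omega$. The bound on $\|d_k-d_1\|$ then gives $d=\Pi_\Omega d_1$.

*Step 4. A scalar obstruction.*

Assume from now on that all $\eta_v\ne0$ and that (C3) fails. For real numbers $g_1,\dots,g_n$, define downward
$$h_v=\sum_c\lambda_cf_c,\qquad f_v=g_v+h_v,\qquad E_v=(1-\eta_v)g_v^2+2g_vh_v+\sum_c\lambda_cE_c.$$

*Claim:* For some $n$ and some $g_1,\dots,g_n$,

$$E_1<\theta f_1^2.\tag{3.6}$$

Suppose not. Put $P_1=1$ and $P_v=\lambda_vP_{v^-}$. The numbers $f_v$ and $E_v$ depend only on the values of $g$ on the subtree rooted at $v$. If $g$ vanishes elsewhere, then $f_1=P_vf_v$ and $E_1=P_vE_v$. Thus we always have

$$E_v\ge\theta P_vf_v^2.\tag{3.7}$$

Fix $n$. We show by downward induction that $\delta_{n,v}>0$, and that some choice of $g$ on the subtree of $v$ gives $f_v=E_v=\beta_{n,v}$. Write $\eta,s,\delta$ for $\eta_v,s_{n,v},\delta_{n,v}$. Multiply the choices already made for the children by a common real factor $u$. Then
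$$h_v=us,\qquad\sum_c\lambda_cE_c=u^2s.$$

If $\delta\le0$, then $s>0$. Taking $u=1-\eta$ and $g_v=-s$ gives
$$f_v=-\eta s\ne0,\qquad E_v=(1-\eta)s\delta\le0,$$
contrary to (3.7). Hence $\delta>0$.

Now take $u=-\eta/\delta$ and $g_v=(1-s)/\delta$. Then $(1-\eta)g_v+h_v=1$ and $g_v+u=1$. Consequently
$$E_v=g_v\big((1-\eta)g_v+h_v\big)+h_v(g_v+u)=f_v=\beta_{n,v},$$
where the last equality is (2.3). This completes the induction.

By (3.7), $\theta P_v\beta_{n,v}\le1$ for all $n\ge v$. Since $\eta_v\ne0$, formula (2.2) shows that $\inf_n\delta_{n,v}>0$. The case $v=1$ gives $\theta\beta_1\le1$. Thus (C3) holds, a contradiction. The claim follows.

*Step 5. Realization in the plane.*

Take $g$ satisfying (3.6). For small $\varepsilon,\tau>0$, let $U_v$ be multiplication by
$$\zeta_v=1-i\tau g_v-\frac{\tau^2}{2}\big((1-\eta_v)g_v^2+\varepsilon\big)\quad(v\le n),\qquad\zeta_v=1\quad(v>n).$$
For $v\le n$, the left side of (2.1) exceeds the right side by $\varepsilon\tau^2+O(\tau^4)$.

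With $V_v=Id$ and $\gamma_v=\lambda_v$, the operator $T_{n,v}$ is multiplication by $t_v=\zeta_v\big(1+\sum_c\lambda_c(t_c-1)\big)$. Put $\kappa_v=1+\sum_c\lambda_c\kappa_c$. Downward induction gives

$$t_v=1-i\tau f_v-\frac{\tau^2}{2}(E_v+\varepsilon\kappa_v)+O(\tau^3).\tag{3.8}$$

Let $z_m$ be the multiplier of $(1-\theta)Id+\theta T_m$. Then $z_m=z_n$ for $m\ge n$, and
$$|z_n|^2=1+\theta\tau^2\big(\theta f_1^2-E_1-\varepsilon\kappa_1\big)+O(\tau^3).$$
Choose first $\varepsilon$ and then $\tau$ so small that $|z_n|>1$ and (2.1) is strict for all $v\le n$.

Each $z_m$ is a polynomial in $\zeta_1,\dots,\zeta_n$. It is nonconstant, since it equals $1+\theta(\zeta_1-1)$ when the other variables equal $1$. It is therefore an open map. A small perturbation preserves the strict inequalities above and ensures that
$$\zeta_1\ne1,\qquad|z_m|\notin\{0,1\}\quad\text{for all }m.$$
We have obtained a planar problem.

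*Step 6. Failure of the approximants.*

Suppose that Algorithm 1 is well defined for this problem and that $d_k\to0$. Then $0\in H_k$ for all $k$.

If $a_k=0$, then $H_{k+1}=H_k$. If $a_k\ne0$, then $0\in H_{k+1}$ forces $|z_{n_k}|<1$, so $0$ is interior to the new half-plane. By (C2), the second alternative occurs only finitely often. Hence $H_k$ is eventually a fixed set $H$ with $0$ in its interior, and $\Pi_Hd_1=0$. This forces $d_1=0$, so (iii) fails. ∎

**Remark 3.2** The norms of the links need not be known. Steps 1–3 use only the inequality $\gamma_c\|V_c^*f_c\|^2\le\lambda_c\|f_c\|^2$ and a positive lower bound for each $\gamma_c$. Following [18], one may therefore choose $\gamma_c=\lambda_c\|f_c\|^2/\|V_c^*f_c\|^2$ during each evaluation, with $\gamma_c=1$ if the denominator vanishes. This choice leaves the planar problems unchanged, so Theorem 3.1 holds for it as well.

We next consider the variant without projections, which extends the CQ iteration directly.

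---

**Algorithm 2** Nested CQ approximants

Choose $d_1\in\Xi_1$, and compute $d_{k+1}=(1-\theta)d_k+\theta T_{n_k}d_k$ for $k\ge1$.

---

**Theorem 3.3** *Assume (C2).*

(a) *Let the type be admissible with $\theta\beta_1<1$. For every problem of this type whose operators are demiclosed at zero, Algorithm 2 converges weakly to a point of $\Omega$.*

(b) *If all $\eta_v\ne0$ and (C3) fails, there is a planar problem for which $\|d_k\|\to\infty$ whenever $d_1\ne0$.*

*Proof* (a) Let $q\in\Omega$. By (3.3) and (3.4) with $x=d_k$ and $n=n_k$,
$$\|d_{k+1}-q\|^2\le\|d_k-q\|^2-\theta(1-\theta\beta_1)e_1.$$
Thus $(d_k)$ is Fejér monotone with respect to $\Omega$, and $e_1\to0$. By (3.4), $g_v\to0$ and $h_v\to0$ for each $v$. Demiclosedness, applied to $\bar V_vd_k-h_v$, shows that every weak cluster point of $(d_k)$ lies in $\Omega$. A Fejér monotone sequence with this property converges weakly [4, Theorem 5.5].

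(b) For the problem in Step 5, $d_{k+1}=z_{n_k}d_k$. No factor vanishes, and eventually every factor equals $z_n$, where $|z_n|>1$. ∎

Theorem 3.1 concerns all links with given norm bounds. We now fix the links and step sizes themselves, and let $\eta_v=\eta$ for all $v$. On the Hilbert direct sum $\boldsymbol\Xi=\bigoplus_v\Xi_v$, define the block shift
$$(B\phi)_1=0,\qquad(B\phi)_v=\sqrt{\gamma_v}\,V_v\phi_{v^-}\quad(v\ge2).$$
When $B$ is bounded, put
$$\Phi(\phi)=\|\phi\|^2-\|B^*\phi\|^2-\eta\|\phi-B^*\phi\|^2,\qquad\theta_*=\inf\{\Phi(\phi):\|\phi_1\|=1\}.$$

**Theorem 3.4** *Let $B$ be bounded, let $\eta<1$, and put $\rho=1-\eta$.*

(a) *If $w_\rho(B)<1$, then $\theta_*>0$. For $0<\theta\le\theta_*$, under (C1) and (C2), Algorithm 1 converges strongly to $\Pi_\Omega d_1$ for all $\eta$-demimetric operators closed at zero with $\Omega\ne\emptyset$.*

(b) *Suppose that every $\bar V_v$ has rank at least $N$ if $\mathcal T=\{1,\dots,N\}$, and infinite rank if $\mathcal T$ is infinite. Let $\theta>0$. If $w_\rho(B)>1$ or $\theta>\theta_*$, then there are linear $\eta$-demimetric operators, a point $x$ and an index $n$ such that $H_2\cap\Omega=\emptyset$ whenever $d_0=d_1=x$ and $n_1\ge n$. For $\eta=-1$, these operators are orthogonal projectors.*

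*Proof* Put $\Gamma_1=1$ and $\Gamma_v=\gamma_v\Gamma_{v^-}$. Given the vectors (3.1), let $\phi_v=\sqrt{\Gamma_v}f_v$ for $v\le n$ and $\phi_v=0$ otherwise. Then, for $v\le n$,

$$\sqrt{\Gamma_v}\,h_v=(B^*\phi)_v,\qquad\sqrt{\Gamma_v}\,g_v=(\phi-B^*\phi)_v.\tag{3.9}$$

Multiply (3.2) by $\Gamma_v$ and sum. The terms $\Gamma_ve_v$ with $v\ge2$ cancel, leaving

$$e_1\ge\Phi(\phi).\tag{3.10}$$

Equality holds if each use of (1.1) is an equality. Moreover, with $\psi=(Id-B^*)\phi$,

$$\Phi(\phi)=2\operatorname{Re}\langle\phi,\psi\rangle+(\rho-2)\|\psi\|^2.\tag{3.11}$$

*Step 1. Proof of (a).*

Choose $r<1$ with $B^*/r\in C_\rho$. By Lemma 2.1, $Id-B^*$ is invertible, and $z\mapsto\langle K_{B^*}(z)\psi,\psi\rangle$ is nonnegative and harmonic for $|z|<1/r$. Its value at $0$ is $\rho\|\psi\|^2$, and by (3.11) its value at $1$ is $\Phi(\phi)$. Harnack's inequality yields
$$\Phi(\phi)\ge\rho\,\frac{1-r}{1+r}\|\psi\|^2\ge\varepsilon\|\phi\|^2$$
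for some $\varepsilon>0$ independent of $\phi$. Thus $\theta_*\ge\varepsilon$.

By (3.9) and (3.10), we have $e_1\ge\theta\|f_1\|^2$, and the second estimate in (3.4) holds. These are the only estimates used in Step 3 of the proof of Theorem 3.1, so (a) follows.

*Step 2. Under the hypotheses of (b), some finitely supported $\phi$ satisfies*

$$\Phi(\phi)<\theta\|\phi_1\|^2.\tag{3.12}$$

If $\theta>\theta_*$, this follows by density. For the other case, it suffices to show that $w_\rho(B)\le1$ whenever $\Phi$ is nonnegative on finitely supported vectors. Such nonnegativity passes to the complexification.

The vectors supported in $\{1,\dots,n\}$ form an invariant subspace for $B^*$. The restriction $R$ of $B^*$ to it is nilpotent, and (3.11) gives $K_R(1)\ge0$. Let $|z|=1$, and let $D$ be the unitary operator that multiplies $\phi_v$ by $z^{\operatorname{depth}(v)}$. Then $D^{-1}RD=zR$. Hence $K_R(z)\ge0$ on the unit circle, and so on the disc by the minimum principle. Thus $R\in C_\rho$.

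Since $n$ is arbitrary, density gives $\|B^{*j}\|\le\rho$ for all $j\ge1$. The spectrum of $B^*$ therefore lies in the closed unit disc, and density also gives $K_{B^*}(z)\ge0$ for $|z|<1$. By Lemma 2.1, $w_\rho(B)\le1$.

*Step 3. Construction of the operators.*

Let $\phi$ satisfy (3.12) and be supported in $\{1,\dots,n\}$. Define $g_v$ and $h_v$ by (3.9). The correspondence between $\phi$ and $(g_v)_{v\le n}$ is a linear homeomorphism.

Each $\bar V_v^*$ has rank at least $n$. We can therefore perturb $g_1,\dots,g_n$ successively, preserving (3.12), so that the vectors $\bar V_v^*g_v$ are linearly independent. Choose $x$ with
$$2\langle x,\bar V_v^*g_v\rangle=(1-\eta)\|g_v\|^2+2\langle g_v,h_v\rangle\qquad(v\le n).$$
Define
$$U_vp=p-\frac{2\langle p,g_v\rangle}{(1-\eta)\|g_v\|^2}\,g_v\quad(v\le n),\qquad U_v=Id\quad(v>n).$$
These operators satisfy (1.1) with equality, and $0\in\Omega$. Also $(Id-U_v)(\bar V_vx-h_v)=g_v$ for $v\le n$. By downward induction, the vectors (3.1) at $x$ are the prescribed ones.

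Consequently $e_1=\Phi(\phi)<\theta\|f_1\|^2$ for every $q\in\Omega$. Since $T_{n_1}=T_n$ for $n_1\ge n$, identity (3.3) shows that no such $q$ belongs to $H_2$. ∎

For a common step size $\gamma$, write $B=\sqrt\gamma\,B_0$. Under the rank hypothesis, the critical step size is then $w_{1-\eta}(B_0)^{-2}$. For resolvents, this is the inverse square of the numerical radius of $B_0$.

## 4 Applications

### 4.1 Existence of the W-mapping

**Theorem 4.1** *Let $\eta\le0$, $\lambda_m\in(0,1]$ and $L_m\ge1$. Put $\Lambda_0=1$ and $\Lambda_k=\prod_{m\le k}\lambda_mL_m$. The following statements are equivalent.*

(i) $\liminf_k\lambda_{k+1}\Lambda_k=0$.

(ii) *For every family of $L_m$-Lipschitz $\eta$-demimetric operators on a Hilbert space with a common fixed point, $(S_k)$ converges uniformly on bounded sets.*

(iii) *For every such family on $\mathbb R$, $(S_k)$ converges pointwise.*

*Proof* Let $q$ be a common fixed point. Since $\eta\le0$, no $U_m$ increases the distance to $q$, and hence neither does any $Q_{n,m}$. For $n>k$, it follows that
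$$\|S_nx-S_kx\|\le\Lambda_k\|Q_{n,k+1}x-x\|\le2\lambda_{k+1}\Lambda_k\|x-q\|.$$
Thus (i) implies (ii), which implies (iii).

Suppose that (i) fails, so that $\inf_m\lambda_m\Lambda_{m-1}>0$. Put $\alpha=1/(1-\eta)\le1$ and $r_m=r/\Lambda_{m-1}$. Choose $r>0$ so small that
$$L_mr_{m+1}=r_m/\lambda_m\le\alpha/8\qquad\text{for all }m.$$
For $0\le z\le3$, define
$$\chi_m(z)=2^{-m}+\begin{cases}\max\{z,1\},&m\text{ even},\\ \max\{z,2-z\},&m\text{ odd},\end{cases}$$
and
$$U_m(1-r_{m+1}z)=1-L_mr_{m+1}\chi_m(z).$$
The function $\chi_m$ is $1$-Lipschitz, and $z<\chi_m(z)\le4$. Hence $U_m$ is $L_m$-Lipschitz on $[1-3r_{m+1},1]$. On this interval,
$$0<y-U_my\le\alpha/2\le\alpha y.$$

Extend $U_m$ continuously to $\mathbb R$ by a constant multiple of $y$ on each complementary half-line. The extension is $L_m$-Lipschitz and satisfies $1-\alpha\le U_m(y)/y<1$ for $y\ne0$. It is therefore $\eta$-demimetric with fixed point set $\{0\}$.

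By construction, $Q_{k,m}(1)=1-r_m(\chi_m\circ\dots\circ\chi_k)(0)$, and all arguments stay in $[0,3]$. Thus
$$S_k(1)=\begin{cases}1-r(2-2^{-k}),&k\text{ even},\\1-r(3-2^{-k}),&k\text{ odd}.\end{cases}$$
So (iii) fails. ∎

For nonexpansive operators, the condition is $\prod_m\lambda_m=0$. For arbitrary positive weights, the choice $L_m=1/\lambda_{m+1}$ violates (i). By the description of relaxation in Sect. 2, no choice of positive weights and relaxation parameters in [1] guarantees that $S$ exists. This is so even for continuous piecewise linear operators on the line.

### 4.2 Fixed point problems for countable families

The approximants do not need this limit. Let the operators $U_m$ be closed at zero, with $F=\bigcap_m\operatorname{Fix}(U_m)\ne\emptyset$. On the infinite path with identity links, take $\gamma_m=\lambda_m$, $n_k=k$ and $\theta=\lambda_1$. Then $b_k=S_ka_k$.

**Theorem 4.2** *Assume (C1) and one of the following:*

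(a) *$U_m$ is $\eta_m$-demimetric with $\eta_m<0$, and the weights $\lambda_m\in(0,1]$ are arbitrary;*

(b) *every $U_m$ is $\eta$-demimetric with $0<\eta<1$, and $\lambda_m=\lambda\le\lambda_*:=\big(\frac{1-\eta}{1+\eta}\big)^2$.*

*Then $d_k\to\Pi_Fd_1$ strongly. Moreover, $x\in F$ if and only if a subsequence of $(S_kx)$ converges weakly to $x$. In particular, $\operatorname{Fix}(S)=F$ whenever $S$ exists.*

*If $0<\eta<1$ and $\lambda_*<\lambda\le1$, then for every $\theta>0$ Algorithm 1 fails on some planar problem. There is also a planar problem with $F=\{0\}$ and $S_k=Id$ for all large $k$.*

*Proof* In case (a), Lemma 2.2 applies with $\hat\beta_v=1$. In case (b), take $\hat\beta_v=(1+\eta)/(1-\eta)$. Then $\hat\delta_v\ge\eta(1-\eta)/(1+\eta)$, so the lemma applies again, and $\lambda\hat\beta_1<1$. In both cases, convergence follows from Theorem 3.1.

If $S_kx\rightharpoonup x$ along a subsequence, then $e_1\to0$ along it. Estimate (3.4) and closedness at zero give $x\in F$. The converse is immediate.

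Now let $\lambda>\lambda_*$. In Step 4 of the proof of Theorem 3.1, choose $g$ so that $f_1=0$ and $f_m=(-\sqrt\lambda)^{1-m}$ for $2\le m\le n$. Then
$$E_1=\sum_{m\le n}\lambda^{m-1}\big(f_m^2-h_m^2-\eta(f_m-h_m)^2\big).$$
Every term with $2\le m<n$ equals
$$(1+\sqrt\lambda)\big(1-\eta-(1+\eta)\sqrt\lambda\big)<0.$$
The two remaining terms do not depend on $n$. Hence $E_1<0$ for large $n$, and (3.6) holds for every $\theta>0$. Steps 5 and 6 give the asserted failure.

Finally, for small $\varepsilon$, formula (3.8) gives $t_1=1+\omega\tau^2+O(\tau^3)$ with $\omega>0$. Shift this family by one index, and put first the multiplier
$$\zeta=\frac1{1+\lambda(t_1-1)}=1-\lambda\omega\tau^2+O(\tau^3).$$
For small $\tau$, it satisfies (2.1) and differs from $1$. The new family has $F=\{0\}$ and $T_k=S_k=Id$ for $k>n$. ∎

### 4.3 Generalized split common null point problems

For problem (1.3), use the path with $N\ge2$ vertices, the resolvents $U_j=(Id+A_j)^{-1}$, and $n_k=N$.

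**Theorem 4.3** *Assume (C1), and consider all consistent problems (1.3) with $\gamma_j\|V_j\|^2\le\lambda$ for $2\le j\le N$.*

(a) *With $\theta=1$, Algorithm 1 converges strongly to a solution for all these problems and all initial points if and only if*
$$\lambda\le\sec^2\frac{\pi}{2N}.$$

(b) *With $\theta=1$, Algorithm 2 converges weakly to a solution for all these problems if $\lambda<\sec^2(\pi/(2N))$. It is unbounded for one of them if $\lambda>\sec^2(\pi/(2N))$.*

(c) *For either algorithm, some $\theta>0$ gives the stated convergence for all these problems if and only if $\lambda<\sec^2(\pi/(N+1))$.*

*Proof* The class of problems grows with $\lambda$, and both thresholds exceed $1$. We may therefore write $\lambda=\sec^2\varphi$ with $0<\varphi<\pi/2$.

For $\eta_v=-1$, the recursion (2.2) starts from $\beta_{n,n}=1/2$ and applies $\beta\mapsto1/(2-\lambda\beta)$. Put $j=n-v+1$. As long as the preceding denominators are positive, induction gives
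$$\delta_{n,v}=\frac{\sin((j+1)\varphi)}{\cos\varphi\,\sin(j\varphi)}.$$
Hence the type is admissible exactly when $(N+1)\varphi<\pi$. In that case
$$1-\beta_{n,v}=\frac{\sin\varphi\,\cos(j\varphi)}{\sin((j+1)\varphi)}.$$
Thus $\beta_1\le1$ exactly when $N\varphi\le\pi/2$, and $\beta_1<1$ exactly when $N\varphi<\pi/2$.

The assertions follow from Theorems 3.1 and 3.3, because their planar counterexamples consist of resolvents by Sect. 2. ∎

For $N=2$, the thresholds are Byrne's constant $2$ and the constant $4$ known for under-relaxed forward–backward iterations [13]. We can now solve the combined problem of [1], with the common fixed point set in place of the possibly undefined $\operatorname{Fix}(S)$.

**Corollary 4.4** *Let $\tilde U_m$ be $\tilde\eta_m$-demimetric operators on $\Xi_1$, closed at zero, and suppose that some common fixed point solves (1.3). Attach to the root of the chain an infinite path with identity links and operators*
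$$Id+\omega_m(\tilde U_m-Id),\qquad0<\omega_m<1-\tilde\eta_m.$$
*Assume (C1), (C2), $0<\theta\le1$, and $\sum_{c^-=v}\lambda_c\le1$ for every $v$, where $\gamma_c\|V_c\|^2\le\lambda_c$. Then Algorithm 1 converges strongly to the common solution nearest to $d_1$.*

*Proof* All demimetric constants on this tree are negative. Apply Lemma 2.2 and Theorem 3.1. ∎

### 4.4 Split null point problems on trees

**Corollary 4.5** *Let $\mathcal T$ be finite, let all $U_v$ be resolvents, and assume (C1) and (C2). Let $\mathsf A$ be the symmetric adjacency matrix with weight $\sqrt{\lambda_v}$ on the edge $\{v^-,v\}$. Some $\theta>0$ makes Algorithm 1 converge to a solution for all such problems of type $(-1,\lambda_v)$ if and only if $2Id-\mathsf A$ is positive definite. If all $\lambda_v=1$, this holds exactly for the Dynkin diagrams $A_n$, $D_n$, $E_6$, $E_7$ and $E_8$.*

*Proof* Here $\delta_{n,v}=2-\sum_c\lambda_c/\delta_{n,c}$. These are the pivots of the leading $n\times n$ block of $2Id-\mathsf A$ when the vertices are eliminated in decreasing order. Admissibility is therefore equivalent to positive definiteness, and Theorem 3.1 applies. The last assertion is the classification of connected simple graphs for which $2Id-\mathsf A$ is positive definite [16, Chap. 2]. ∎

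## 5 Numerical example

**Example 5.1** Let $N=3$, $\Xi_j=\mathbb C$, $V_2=V_3=Id$, $\gamma_2=\gamma_3=\lambda$ and $\theta=1$. Take the linear monotone operators $A_1=0$, $A_2=2i\tau$ and $A_3=3i\tau$, where $\tau>0$. The only solution is $0$. Each step of Algorithm 2 multiplies the current point by
$$t=\frac{1+6(\lambda-1)\tau^2-i(\lambda-1)(5+3\lambda)\tau}{(1+2i\tau)(1+3i\tau)}.$$
Consequently
$$|t|^2=1+\big[12(\lambda-1)+(\lambda-1)^2(5+3\lambda)^2-13\big]\tau^2+O(\tau^4).$$
The bracket increases for $\lambda\ge1$ and vanishes at $\lambda=4/3=\sec^2(\pi/6)$, in agreement with Theorem 4.3.

**Table 1** Exact values for $\tau=1/3$

| $\lambda$ | $\lvert t\rvert^2$ | Behavior of Algorithm 2 for $d_1\ne0$ |
|---|---|---|
| $1$ | $9/26$ | converges |
| $4/3$ | $101/117$ | converges |
| $3/2$ | $617/416$ | diverges |

In the last row, each link satisfies Byrne's bound $\gamma_j\|V_j\|^2<2$, yet the nested iteration diverges.

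## 6 Conclusions

The W-mapping of a demimetric family need not exist, but its finite truncations can still solve the common fixed point problem. For operators closed at zero with nonzero demimetric constants, the continued fraction (2.2) decides exactly when the shrinking approximants converge for every consistent problem of a given type. The same criterion gives the exact step size region of these approximants for split problems on finite and infinite trees.

Three boundary cases are not settled in general here: vanishing denominators at vertices with $\eta_v=0$, the equality $\theta\beta_1=1$ for Algorithm 2, and the equality $w_\rho(B)=1$ for prescribed links. The divergence examples for Algorithm 2 use general monotone operators. Its sharp threshold for metric projectors alone may be larger.
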